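\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\mi}{\mathsf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{The Asymptotic Capacity of Private Information Retrieval from Colluding Uncoded Storage Constrained Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval (PIR), a user downloads one of $K$ messages from $N$ databases while hiding which one. Attia, Kumar and Tandon found the optimal download cost when each database stores an uncoded fraction $\mu$ of the messages and the databases do not communicate. They left the case of colluding databases open. We solve it in the limit of many messages, for single-round schemes that are perfectly private against any $T$ databases.

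If $\mu N\geq T+1$, the optimal normalized download cost converges to the lower convex hull of the pairs $\left(\frac tN,\frac{t}{t-T}\right)$, $t=T+1,\ldots,N$. If $\mu N<T+1$, it diverges. The converse covers every uncoded placement and allows non-linear answers. For a given storage overhead $\mu N$, the convergence is uniform in $N$.

The limit is achieved by running a $T$-private scheme separately on each group of databases that share content. We show that for $T\geq2$, in contrast to $T=1$, this separation is strictly suboptimal for all large finite $K$ when $N$ is fixed and $T+1\leq\mu N<N$. The optimum lies $\Theta(1/K)$ below its limit, while the cost of separation converges exponentially fast. Finally, for two messages and $T<N$, the cost $1+T/N$ of fully replicated databases is achievable if and only if $\mu N\geq N-T+1$, and we determine the whole two-message trade-off for $T=N-1$.
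\end{abstract}

\section{Introduction}

A request sent to a storage system reveals the interests of the person who sent it. Private information retrieval (PIR), introduced by Chor et al.~\cite{CGKS}, removes this leakage by dividing the request among several databases. Two idealizations are common in its study: every database holds all the data, and no two databases compare their queries. A large system, however, keeps only a few copies of each bit, and an adversary who controls one machine may well control several. This paper asks what privacy costs when both idealizations are dropped.

For long messages, the cost is measured by the number of downloaded symbols per desired symbol, and the inverse of the optimal cost is the capacity. With $K$ messages replicated at $N$ databases, Sun and Jafar~\cite{SJ1} showed that the optimal cost is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. If any $T$ databases may collude (TPIR), it becomes $1+\frac TN+\cdots+(\frac TN)^{K-1}$~\cite{SJ2}. MDS-coded storage was treated in~\cite{BU} without collusion and in~\cite{FGHK,SJ3,STXZ} with collusion. Bounds for unrestricted storage codes without collusion appear in~\cite{GZT}.

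The uncoded storage constrained model was introduced in~\cite{AAKT}. Each database holds a fraction $\mu$ of the message symbols, and the designer chooses which ones. Attia, Kumar and Tandon~\cite{AKT} proved that, for $T=1$, the optimal cost is the lower convex hull of the pairs $(\frac tN,1+\frac1t+\cdots+\frac1{t^{K-1}})$. Their scheme uses the coded caching placement~\cite{MN} and runs the scheme of~\cite{SJ1} separately on each group of $t$ databases. The result was extended to unequal storage sizes in~\cite{BAWU}. Both~\cite{AAKT} and~\cite{AKT} pose the colluding case as an open problem.

Collusion with partial replication has been studied in the graph-based model, where each message is stored whole on a prescribed set of databases. Raviv, Tamo and Yaakobi~\cite{RTY} gave schemes and bounds for this model, and Jia and Jafar~\cite{JJ} found its asymptotic capacity for many storage patterns. There, a request concerns one group of databases. In the storage constrained model, the desired message is spread over many overlapping groups which must all be served at once, and one answer symbol may serve several of them. The question is whether the costs of the groups add up. The bounds of~\cite{SJ2} and~\cite{AKT} leave a wide gap. With $t>T$ copies of each symbol and $K\to\infty$, they give a cost of at least $\max\{\frac N{N-T},\frac t{t-1}\}$, while separate retrieval costs $\frac t{t-T}$. For $t=T+1$ and large $N$, these values are $1+\frac1T$ and $T+1$.

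\textbf{Summary of Contributions--} We characterize the asymptotic ($K\to\infty$) capacity of single-round TPIR from uncoded storage constrained databases, for all $N$, $T$ and $\mu$. The main step is a lower bound for arbitrary placements (Theorem~\ref{thm1}): up to a vanishing error, a symbol stored at $j>T$ databases costs $\frac j{j-T}$, however the groups overlap. Optimizing the placement gives the trade-off (Theorem~\ref{thm2}).

As in~\cite{AKT}, our converse visits the databases in a random order. That work reveals the entire storage of each visited database. We reveal only its answer, and we reveal the content of a group when its $T$th member has been visited. A second ingredient, the removal of a small random set of answers, makes the error independent of $N$. The bound therefore applies even when there are far more groups than messages.

We then show that the obvious finite-$K$ extension of~\cite{AKT} is false for $T\geq2$. For fixed $N$ and $T+1\leq \mu N<N$, the optimum approaches its limit at speed exactly $\Theta(1/K)$ (Theorem~\ref{thm3}). For $K=2$, we find the least storage at which the capacity of full replication is achieved (Theorem~\ref{thm4}). We do not determine the exact capacity for general finite $K$.

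\subsection{Notation}
We write $[a:b]=\{a,\ldots,b\}$ and $(a)^+=\max\{a,0\}$. The letters $S,U,P,R,X$ denote sets of databases, and calligraphic letters denote families of nonempty such sets. A set used as a subscript collects the indexed variables, e.g., $A_U=(A_n)_{n\in U}$. A set used as an argument denotes a sum, e.g., $d(U)=\sum_{n\in U}d_n$ and $x(\cA)=\sum_{S\in\cA}x_S$. We abbreviate $U\cup\{n\}$ to $U+n$.

\section{Storage Constrained TPIR: Problem Statement}

There are $N$ databases DB$_1,\ldots,$DB$_N$ and $K\geq2$ independent messages $W_1,\ldots,W_K$, each uniform on $\F^L$. The designer chooses $q$ and $L$, and entropies are in $q$-ary units. The content $Z_n$ of DB$_n$ consists of at most $\mu KL$ message symbols, where $\frac1N\leq\mu\leq1$. The placement is public, and every symbol is stored at least once. We call $s=\mu N$ the \emph{storage overhead}.

To retrieve $W_k$, the user draws queries $Q^{[k]}=(Q_1^{[k]},\ldots,Q_N^{[k]})$ independently of the messages. DB$_n$ returns an answer $A_n^{[k]}$, which is an arbitrary function of $(Q_n^{[k]},Z_n)$ whose length is determined by $Q_n^{[k]}$. For a given $T\in[1:N]$, the \emph{privacy constraint} is
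\begin{equation}\label{privacy}
Q_U^{[k]}\sim Q_U^{[k']}\qquad\text{for all }k,k'\text{ and all }U\text{ with }|U|\leq T,
\end{equation}
where $\sim$ denotes equality in distribution. The \emph{correctness constraint} with error $\epsilon$ is
\begin{equation}\label{correct}
H\big(W_k\mid A_{[1:N]}^{[k]},Q^{[k]}\big)\leq\epsilon L\qquad\text{for all }k.
\end{equation}
Let $D$ be the expected total length of the answers. By~\eqref{privacy}, it does not depend on $k$. The optimal download cost $D_K^*(\mu)$ is the limit, as $\epsilon\downarrow0$, of the infimum of $D/L$ over all placements and schemes with error $\epsilon$. The capacity is $1/D_K^*(\mu)$.

The following standard memory sharing argument lets us count only total storage in our constructions.

\begin{claim}\label{sharing}
Consider finitely many $T$-private schemes over a common field, each using at most $N$ databases and having error at most $\epsilon$. Suppose that scheme $i$ stores on average $s_i$ copies per symbol and has normalized cost $\Delta_i$. Let $(a_i)$ be a probability vector with $\sum_ia_is_i\leq\mu N$. Then costs arbitrarily close to $\sum_ia_i\Delta_i$ are achievable with storage $\mu$ and error at most $\epsilon$.
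\end{claim}

\begin{proof}
Make the weights rational by moving an arbitrarily small amount of weight to a scheme with the least $s_i$. Allot a fraction $a_i$ of every message to scheme $i$. Divide this fraction equally among all injective assignments of the scheme's databases to $[1:N]$, and run all instances with independent randomness. Privacy is preserved, downloads and errors add, and all databases store the same amount.
\end{proof}

\subsection{Storage Constrained TPIR: Description of a Placement}
Let $W_{k,S}$ consist of the symbols of $W_k$ stored at exactly the databases in $S$. The \emph{block} of a nonempty set $S$ is $B_S=(W_{1,S},\ldots,W_{K,S})$. The blocks are independent, and $Z_n=(B_S)_{S\ni n}$. Different messages may be split differently. Define
\[
x_S=\frac{H(B_S)}{KL},\qquad x_j=\sum_{|S|=j}x_S,
\]
so that $x_j$ is the fraction of all symbols that have exactly $j$ copies. The message size and storage constraints give
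\begin{equation}\label{constraints}
\sum_{j\geq1}x_j=1,\qquad\sum_{j\geq1}jx_j\leq s.
\end{equation}

\section{Main Results and Discussions}

For integers $j>T$, let $c(j)=\frac j{j-T}$. Our first result is a lower bound for any placement.

\begin{theorem}\label{thm1}
Let $m\geq T$ be an integer and let $\delta=\min\{K^{-1/m},N^{m-1}/K\}$. For every uncoded placement, every scheme satisfying~\eqref{privacy} and~\eqref{correct} obeys
\begin{align}
(1+\delta)^{-m}\sum_{j=T+1}^{m}c(j)\,x_j&\leq\big(1+(2T+1)\delta\big)\frac DL+(T+1)\epsilon,\label{main1}\\
(1+\delta)^{-m}\sum_{j=1}^{T}x_j&\leq2\delta\,\frac DL+\epsilon.\label{main2}
\end{align}
\end{theorem}

\begin{remark}\label{rem1}
Fix $N$, and suppose that all messages are split in the same fixed proportions among sets of size greater than $T$. Applying~\cite{SJ2} to each block costs at most $\sum_jc(j)x_j$. By~\eqref{main1} with $m=N$, this is the optimal cost of the placement as $K\to\infty$. It depends only on how many copies the symbols have.
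\end{remark}

\begin{remark}
The proof uses only that $Z_n$ is a \emph{function} of $(B_S)_{S\ni n}$. Hence Theorem~\ref{thm1} holds for any deterministic storage code, of any size, if $x_j$ denotes the fraction of symbols on which the contents of exactly $j$ databases depend.
\end{remark}

Theorem~\ref{thm1} is proved in Section~\ref{sec4}. The following example shows the idea, with terms that vanish as $K\to\infty$ and $\epsilon\to0$ omitted.

\begin{example}
Let $N=5$ and $T=2$, and split each message equally among the five sets of size four. Visit the databases in random order. Reveal each visited answer, and reveal a block as soon as two of its databases have been visited. Let $J_u$ be the average normalized entropy left in the answers after $u$ visits.

The next answer accounts on average for at least $J_u/(5-u)$. Moreover, just before a block is revealed, only two of its databases have answered. By privacy its desired part is still unknown, so the remaining answers must contain that part. Three blocks are revealed at the second visit and two at the third. Therefore
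\[
\tfrac45J_0\geq J_1,\qquad\tfrac34J_1\geq\tfrac35+J_2,\qquad\tfrac23J_2\geq\tfrac25.
\]
These give $D/L\geq J_0\geq2=c(4)$. The bounds of~\cite{SJ2} and~\cite{AKT} give $5/3$ and $4/3$.
\end{example}

For real $s\geq T+1$ and $t=\lfloor s\rfloor$, let
\[
\bar c(s)=(t+1-s)\,c(t)+(s-t)\,c(t+1).
\]
Since $c$ is convex, $\bar c$ is the lower convex hull of the points $(j,c(j))$. Our second result is the asymptotic trade-off.

\begin{theorem}\label{thm2}
Let $s=\mu N$ and $t=\lfloor s\rfloor$. If $s\geq T+1$, then
\begin{equation}\label{tradeoff}
\bar c(s)-C_t\,K^{-1/(t^2+t)}\ \leq\ D_K^*(\mu)\ \leq\ \bar c(s),
\end{equation}
where $C_t$ depends only on $t$. If $s<T+1$, then $D_K^*(\mu)\geq\frac{T+1-s}{2^{T+1}T}K^{1/T}$. Thus the asymptotic capacity is $1/\bar c(s)$ in the first case and zero in the second.
\end{theorem}

\begin{remark}
With $t>T$ copies per symbol on average, the asymptotic capacity is $1-T/t$, the same as for $t$ fully replicated databases. Spreading the copies over more databases does not reduce the asymptotic cost of collusion, even if $N$ grows arbitrarily fast with $K$.
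\end{remark}

\begin{remark}
The converse uses only total storage. It therefore applies to unequal rational storage sizes $\mu_n\in[0,1]$, with $s=\sum_n\mu_n$. The vector $(\mu_n)$ lies in the polytope $\{y\in[0,1]^N:t\leq\sum_ny_n\leq t+1\}$, whose vertices are indicators of sets of size $t$ or $t+1$. A decomposition into vertices is a placement, which for $s\geq T+1$ costs at most $\bar c(s)$ by Remark~\ref{rem1}. So unequal sizes cause no asymptotic loss. For $T=1$, this is known for every $K$~\cite{BAWU}.
\end{remark}

Let $D_K^{\rm sep}(\mu)$ be the lower convex hull of the pairs
\[
\Big(\frac tN,\ \sum_{k=0}^{K-1}\big(\min\{1,T/t\}\big)^k\Big),\qquad t\in[1:N].
\]
It is the cost of using the placement of~\cite{AKT} with the scheme of~\cite{SJ2} on each block. For $T=1$ it equals $D_K^*(\mu)$ for every $K$~\cite{AKT}. The next two results show that this fails under collusion.

\begin{theorem}\label{thm3}
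Fix $N$, $T\geq2$ and $\mu$ with $T+1\leq s<N$. There are constants $a,b>0$ such that, for all sufficiently large $K$,
\[
\bar c(s)-\frac bK\ \leq\ D_K^*(\mu)\ \leq\ \bar c(s)-\frac aK\ <\ D_K^{\rm sep}(\mu).
\]
\end{theorem}

\begin{theorem}\label{thm4}
Let $K=2$ and $T<N$. Then
\begin{align}
D_2^*(\mu)&\geq1+\frac TN+\frac{(N-T+1-s)^+}{N(N-T)},\label{twolower}\\
D_2^*(t/N)&\leq1+\frac T{t+T-1},\qquad t\in[1:N-T+1].\label{twoupper}
\end{align}
In particular, $D_2^*(\mu)=1+T/N$ if and only if $s\geq N-T+1$. If $T=N-1$, then $D_2^*(\mu)=2-\frac1N\min\{s-1,1\}$ for every $\mu$.
\end{theorem}

\begin{example}
Let $N=3$, $T=K=2$ and $\mu=2/3$. With two copies of each symbol, both holders of any symbol may collude, and separate retrieval downloads everything. Nevertheless, the cost $5/3$ of full replication is achievable.

Give each message three symbols, one for each pair of databases, and let $q\geq3$. For each message, every database computes a combination of its two symbols with nonzero coefficients. The resulting $3\times3$ matrix is drawn uniformly among the nonsingular choices for the desired message, and independently among the singular choices for the other message. Any two rows have the same number of singular completions, so they are uniformly distributed in both cases. DB$_1$ and DB$_2$ send both of their combinations, and DB$_3$ sends the sum of its two. The user computes and cancels the third undesired combination, and recovers three symbols from five. This use of singular cycles goes back to~\cite{RTY}.
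\end{example}

\section{Proof of Theorem~\ref{thm1}: General Lower Bound}\label{sec4}

Let $\theta$ be uniform on $[1:K]$, and put $Q=Q^{[\theta]}$, $A_n=A_n^{[\theta]}$ and $V_S=W_{\theta,S}$. We write $\h$ and $\mi$ for entropy and mutual information conditioned on $(\theta,Q)$ and divided by $L$. Given $(\theta,Q)$, the blocks are independent, $V_S$ is a function of $B_S$, and $A_n$ is a function of $(B_S)_{S\ni n}$. With $d_n=\h(A_n)$ and $\Delta=D/L$, we have
\[
\h(V_S)=x_S,\qquad\sum_nd_n\leq\Delta,\qquad\h(W_\theta\mid A_{[1:N]})\leq\epsilon.
\]
We will use the following fact. If $Y$ is independent of $(Y',Y'')$ given $(\theta,Q)$, then for any $A$,
\begin{equation}\label{more}
\mi(Y;A\mid Y')=\mi(Y;A,Y')\leq\mi(Y;A,Y',Y'')=\mi(Y;A\mid Y',Y'').
\end{equation}

For nonempty $S\subseteq X$, let $\cC(S,X)$ be the family of nonempty sets that are either not contained in $X$ or strictly contained in $S$. Define
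\[
\phi(S,X)=\mi\big(B_S;A_X\mid B_{\cC(S,X)}\big).
\]
Order the nonempty subsets of $X$ by nondecreasing size. By~\eqref{more}, $\phi(S,X)$ can only increase if we also condition on all earlier blocks. The chain rule then gives
\begin{equation}\label{budget}
\sum_{S\subseteq X}\phi(S,X)\leq\h(A_X)\leq d(X).
\end{equation}

We now fix a set $P$ of databases whose answers will be discarded. It is chosen at the end of the proof. Let $R=[1:N]\setminus P$, and for nonempty $S\subseteq R$ put
\[
\ell_S=\frac1K\,\phi(S,S\cup P).
\]
The first lemma bounds what a set of answers reveals about the desired parts of blocks which it meets in at most $T$ databases. The set itself may be much larger than $T$. The averaging over messages in its proof is familiar from asymptotic converses such as~\cite{JJ}.

\begin{lemma}\label{leak}
Let $U\subseteq R$, and let $\cE,\cD$ be disjoint families of nonempty subsets of $R$. If $|S\cap U|\leq T$ for every $S\in\cE$, then
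\[
\h(V_\cE\mid A_U,B_\cD)\geq x(\cE)-\ell(\cE).
\]
\end{lemma}

\begin{proof}
Since $\h(V_\cE\mid B_\cD)=x(\cE)$, it suffices to show that $\mi(V_\cE;A_U\mid B_\cD)\leq\ell(\cE)$. Expand the left side by the chain rule, and consider the term of a set $S$. Put $\cC=\cC(S,S\cup P)$. Every nonempty subset of $R$ other than $S$ belongs to $\cC$, and $S\notin\cC$. By~\eqref{more}, the term is at most $\mi(V_S;A_U\mid B_\cC)$.

If $n\in U\setminus S$, every set containing $n$ belongs to $\cC$, so $A_n$ is determined by $B_\cC$. The term is thus at most $\mi(V_S;A_{U\cap S}\mid B_\cC)$.

For a value $\omega$ of the queries to $U\cap S$, let $A(\omega)$ denote the corresponding answers. By~\eqref{privacy}, $\omega$ has the same distribution for every requested message. Hence
\begin{align*}
\mi(V_S;A_{U\cap S}\mid B_\cC)&=\frac1{KL}\,\E_\omega\sum_{k=1}^KI\big(W_{k,S};A(\omega)\mid B_\cC\big)\\
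&\overset{(a)}{\leq}\frac1{KL}\,\E_\omega\,I\big(B_S;A(\omega)\mid B_\cC\big)=\frac1K\,\mi(B_S;A_{U\cap S}\mid B_\cC)\overset{(b)}{\leq}\ell_S,
\end{align*}
where $(a)$ holds because the $W_{k,S}$ are independent given $B_\cC$, and $(b)$ because $U\cap S\subseteq S\cup P$.
\end{proof}

Let $\cS=\{S\subseteq R:T<|S|\leq m\}$. To account for the discarded answers, fix an order $\prec$ on $\cS$ and define
\[
e_S=\h\big(V_S\mid A_R,(V_{S'})_{S'\prec S}\big),\qquad z_S=x_S-\ell_S-e_S.
\]
By the chain rule and correctness,
\begin{equation}\label{loss}
e(\cS)=\h(V_\cS\mid A_R)\leq d(P)+\epsilon.
\end{equation}
For a set $U\subseteq R$ of visited databases, divide $\cS$ into the \emph{open} sets $\cA(U)=\{S\in\cS:|S\cap U|<T\}$ and the \emph{closed} sets $\cD(U)=\cS\setminus\cA(U)$. Define
\begin{align*}
J(U)&=\h\big(A_R,V_\cS\mid A_U,B_{\cD(U)}\big)-e(\cA(U)),\\
r_n(U)&=\h\big(A_n\mid A_U,B_{\cD(U)}\big).
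\end{align*}
The next lemma gives a recursion for these quantities.

\begin{lemma}\label{step}
For every $U\subseteq R$ and $n\in R\setminus U$,
\begin{align}
J(U)&\leq\sum_{n'\in R\setminus U}r_{n'}(U),\label{up}\\
J(U)&\geq r_n(U)+z\big(\cA(U)\setminus\cA(U+n)\big)+J(U+n).\label{down}
\end{align}
\end{lemma}

\begin{proof}
By subadditivity, $\h(A_R\mid A_U,B_{\cD(U)})$ is at most the right side of~\eqref{up}. Expand $\h(V_\cS\mid A_R,B_{\cD(U)})$ in the order $\prec$. A closed set contributes zero, and an open set $S$ contributes at most $e_S$. This proves~\eqref{up}.

For~\eqref{down}, let $\cE=\cA(U)\setminus\cA(U+n)$. Each set in $\cE$ meets $U+n$ in exactly $T$ databases. We have
\begin{align*}
\h\big(A_R,V_\cS\mid A_U,B_{\cD(U)}\big)
&\overset{(a)}{=}r_n(U)+\h\big(V_\cE\mid A_{U+n},B_{\cD(U)}\big)+\h\big(A_R,V_\cS\mid A_{U+n},B_{\cD(U)},V_\cE\big)\\
&\overset{(b)}{\geq}r_n(U)+x(\cE)-\ell(\cE)+\h\big(A_R,V_\cS\mid A_{U+n},B_{\cD(U+n)}\big),
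\end{align*}
where $(a)$ is the chain rule, and $(b)$ uses Lemma~\ref{leak} and the fact that $B_{\cD(U+n)}$ determines $(B_{\cD(U)},V_\cE)$. Subtracting $e(\cA(U))=e(\cE)+e(\cA(U+n))$ gives~\eqref{down}.
\end{proof}

Solving the recursion along a random order produces the coefficients $c(j)$.

\begin{lemma}\label{solve}
$d(R)\geq\sum_{S\in\cS}c(|S|)\,z_S$.
\end{lemma}

\begin{proof}
We may assume that $\cS$ is nonempty, so that $M=|R|\geq2$. Order $R$ uniformly at random, and let $U_u$ consist of its first $u$ elements. Put
\[
J_u=\E\,J(U_u),\qquad y_u=\E\,z\big(\cA(U_{u-1})\setminus\cA(U_u)\big).
\]
Given $U_{u-1}$, the next database is uniform among the remaining $M-u+1$. Averaging~\eqref{down} and using~\eqref{up} gives $J_{u-1}\geq\frac{J_{u-1}}{M-u+1}+y_u+J_u$, that is,
\[
\frac{J_{u-1}}{M-u+1}\geq\frac{y_u}{M-u}+\frac{J_u}{M-u},\qquad u\in[1:M-1].
\]
No set is open after $M-1$ visits, so $J_{M-1}\geq0$. Also $J_0\leq d(R)$ by~\eqref{up}. Summing over $u$, we obtain
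\begin{equation}\label{telescope}
d(R)\geq\sum_{u=1}^{M-1}\frac M{M-u}\,y_u.
\end{equation}
A set $S$ of size $j$ closes at visit $u$ exactly when its $T$th member is in position $u$. The coefficient of $z_S$ in~\eqref{telescope} is therefore
\begin{align*}
\sum_{u=1}^{M-1}\frac M{M-u}\cdot\frac{\binom{u-1}{T-1}\binom{M-u}{j-T}}{\binom Mj}
&=\frac M{(j-T)\binom Mj}\sum_{u=1}^{M-1}\binom{u-1}{T-1}\binom{M-1-u}{j-1-T}\\
&\overset{(a)}{=}\frac{M\binom{M-1}{j-1}}{(j-T)\binom Mj}=\frac j{j-T},
\end{align*}
where $(a)$ counts the $(j-1)$-subsets of $[1:M-1]$ by their $T$th smallest element.
\end{proof}

Let $\Lambda(P)=\sum_{S\subseteq R,\,1\leq|S|\leq m}\ell_S$. We combine Lemma~\ref{solve} with~\eqref{loss}, $c(j)\leq T+1$ and $d(R)\leq\Delta-d(P)$ to get
\begin{equation}\label{P1}
\sum_{S\subseteq R,\ T<|S|\leq m}c(|S|)\,x_S\leq\Delta+T\,d(P)+(T+1)\big(\Lambda(P)+\epsilon\big).
\end{equation}
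Next, apply Lemma~\ref{leak} with $U=R$, $\cD=\emptyset$, and $\cE$ the family of nonempty subsets of $R$ of size at most $T$. Since $\h(V_\cE\mid A_R)\leq d(P)+\epsilon$,
\begin{equation}\label{P2}
\sum_{S\subseteq R,\ 1\leq|S|\leq T}x_S\leq d(P)+\Lambda(P)+\epsilon.
\end{equation}
It remains to choose $P$.

\medskip\noindent$\bullet$ \textbf{Case $\delta=N^{m-1}/K$:} Take $P=\emptyset$. Then $\ell_S\leq d(S)/K$. Each database belongs to at most $N^{m-1}$ sets of size at most $m$, so $\Lambda(\emptyset)\leq\delta\Delta$. Now~\eqref{P1} and~\eqref{P2} imply~\eqref{main1} and~\eqref{main2}.

\medskip\noindent$\bullet$ \textbf{Case $\delta=K^{-1/m}$:} Put each database in $P$ independently with probability $\frac\delta{1+\delta}$, so that $\E\,d(P)\leq\delta\Delta$. If $S\subseteq X$ and $|S|\leq m$, then
\[
\Pr[P=X\setminus S]=\delta^{-|S|}\Pr[P=X]\leq K\Pr[P=X].
\]
Substituting $X=S\cup P$ and using~\eqref{budget}, we find
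\[
\E\,\Lambda(P)=\frac1K\sum_X\sum_{\substack{S\subseteq X\\1\leq|S|\leq m}}\Pr[P=X\setminus S]\,\phi(S,X)\leq\sum_X\Pr[P=X]\,d(X)\leq\delta\Delta.
\]
A set of size at most $m$ avoids $P$ with probability at least $(1+\delta)^{-m}$. Taking expectations in~\eqref{P1} and~\eqref{P2} gives~\eqref{main1} and~\eqref{main2}, and proves Theorem~\ref{thm1}.

\section{Proof of Theorems~\ref{thm2} and~\ref{thm3}: Lower Bounds for General $(N,K,T,\mu)$}

Suppose first that $s\geq T+1$, and let $t=\lfloor s\rfloor$. The line through $(t,c(t))$ and $(t+1,c(t+1))$ is
\[
\lambda(j)=c(t)-\frac{T\,(j-t)}{(t-T)(t-T+1)}.
\]
It is decreasing, and $\lambda(s)=\bar c(s)$. By convexity, $\lambda(j)\leq c(j)$ for all integers $j>T$. The zero of $\lambda$ is $t+t(t-T+1)/T$, which is at most $m=t^2+t$. Hence
\begin{align*}
\bar c(s)&\overset{(a)}{\leq}\sum_j\lambda(j)x_j\leq\sum_{j=T+1}^mc(j)x_j+\lambda(1)\sum_{j=1}^Tx_j\\
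&\overset{(b)}{\leq}(1+\delta)^m\Big[\big(1+(2T+1+2\lambda(1))\delta\big)\frac DL+(T+1+\lambda(1))\epsilon\Big],
\end{align*}
where $(a)$ follows from~\eqref{constraints} and $(b)$ from Theorem~\ref{thm1}. We have $\delta\leq1$, and $T$, $m$, $\lambda(1)$ and $\bar c(s)$ are all bounded in terms of $t$. Letting $\epsilon\downarrow0$ gives
\[
D_K^*(\mu)\geq\bar c(s)-C_t\min\{K^{-1/m},N^{m-1}/K\}.
\]
This contains the lower bounds in~\eqref{tradeoff} and in Theorem~\ref{thm3}.

The same line bounds the cost of separation. For $j>T$, the $j$th point defining $D_K^{\rm sep}$ has height $c(j)(1-(T/j)^K)$. For $j\leq T$, it has height $K$. Thus, for $K\geq\lambda(1)$,
\[
D_K^{\rm sep}(\mu)\geq\bar c(s)-(T+1)\Big(\frac T{T+1}\Big)^K.
\]
For any $a>0$ and large $K$, this gives the last inequality of Theorem~\ref{thm3}.

Finally, suppose that $s<T+1$, and let $\xi=\sum_{j\leq T}x_j$. By~\eqref{constraints}, $s\geq\xi+(T+1)(1-\xi)$, so $\xi\geq(T+1-s)/T$. Inequality~\eqref{main2} with $m=T$ gives $\xi\leq2^{T+1}K^{-1/T}D/L+2^T\epsilon$. This proves the second case of Theorem~\ref{thm2}.

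\section{Proof of Theorems~\ref{thm2} and~\ref{thm3}: Achievability for General $(N,K,T,\mu)$}

For each $t\in[T+1:N]$, we give a scheme on $t$ databases with cost $c(t)$, over any field with $q>N$. It uses the known method of hiding queries with random words of an MDS code~\cite{FGHK}. The additional observation is that $T$ databases cannot tell which code is being used. We let the code depend on the request, and this saves storage when $T\geq2$.

\subsection{Storage Placement Scheme}
Each message has $t-T$ symbols. The first symbol of $W_1$ is \emph{special} and is stored only at the first $t-T+1$ databases. All other symbols are stored at all $t$ databases. The average number of copies is
\begin{equation}\label{copies}
t-\frac{T-1}{(t-T)K}\leq t-\frac\eta K,\qquad\text{where }\eta=\frac{T-1}{N-T}.
\end{equation}

\subsection{Storage Constrained TPIR Scheme}
Let $v\in\F^t$ be the indicator vector of $[1:t-T+1]$. A $[t,T]$ MDS code has a word with exactly this support. Scaling coordinates, we obtain a $[t,T]$ MDS code $C$ that contains $v$. Multiply the first coordinate of $C$ by a scalar other than $0$ and $1$ to obtain an MDS code $C'$. Then $v\notin C'$, since otherwise $C'$ would contain a word of weight one.

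To retrieve $W_k$, the user takes $C^{[k]}=C$ if $k\neq1$, and $C^{[1]}=C'$. The user fixes vectors $b_1,\ldots,b_{t-T}$ that form a basis of $\F^t/C^{[k]}$, with $b_1=v$ if $k=1$. Every message symbol is then assigned a coefficient vector in $\F^t$:
\begin{itemize}
\item The special symbol is always assigned $v$.
\item Every other symbol is assigned an independent uniform word of $C^{[k]}$, to which $b_i$ is added if it is the $i$th symbol of $W_k$.
\end{itemize}
DB$_n$ receives the $n$th coordinates of these vectors and returns the corresponding linear combination. It can do so because $v_n=0$ wherever the special symbol is absent.

\begin{lemma}
The scheme is correct with zero error, is $T$-private, and has cost $c(t)$.
\end{lemma}

\begin{proof}
The vector of every undesired symbol lies in $C^{[k]}$. Modulo $C^{[k]}$, the vector of answers is therefore $\sum_iW_k(i)\,b_i$, which determines $W_k$. So $t$ downloaded symbols yield $t-T$ desired symbols. Any $T$ coordinates of a uniform word of a $[t,T]$ MDS code are uniform. For every $k$, a set of $T$ databases thus sees the same fixed coefficients for the special symbol, and independent uniform coefficients for all others.
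\end{proof}

By Claim~\ref{sharing} and~\eqref{copies}, for every $s'\in[T+1,N]$ the cost $\bar c(s')$ is achievable with any storage overhead of at least $s'-\eta/K$. Taking $s'=s$ completes the proof of Theorem~\ref{thm2}.

For Theorem~\ref{thm3}, we have $\eta>0$. Take $s'=s+\eta/K$, which is at most $N$ for large $K$. On $[T+1,N]$, the slopes of $\bar c$ are at most $-T/N^2$. Hence $D_K^*(\mu)\leq\bar c(s)-\frac{T\eta}{N^2K}$, which completes the proof.

\section{Proof of Theorem~\ref{thm4}: Two Messages}

\subsection{Lower Bound}
Let $\rho_j$ be the fraction of $W_2$ that is absent from DB$_j$. After exchanging the messages if necessary, the average of the $\rho_j$ is at least $1-\mu$.

Let $f$ and $g$ denote entropy, divided by $L$ and conditioned on $W_1$ and the queries, when the request is $W_1$ and $W_2$, respectively. By~\eqref{privacy}, $f$ and $g$ agree on expressions involving stored contents and at most $T$ answers. Let $f_u$ be the average of $f(A_U)$ over all $U$ of size $u$. Correctness gives $f_N\leq D/L-1+\epsilon$ and $g(A_{[1:N]})\geq1-\epsilon$. Han's inequality~\cite{CT} states that the average joint entropy of $u$ out of $N$ variables is at least $u/N$ times the joint entropy of all $N$. Applying it to $g$, we get
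\begin{equation}\label{han}
f_1\geq\frac{1-\epsilon}N,\qquad\frac{T(1-\epsilon)}N\leq f_T\leq f_{T+1}\leq\frac DL-1+\epsilon.
\end{equation}
In particular, $D_2^*(\mu)\geq1+T/N$. For $j\notin U$ and $|U|=T-1$,
\begin{align*}
\rho_j-\epsilon\overset{(a)}{\leq}g(A_{[1:N]}\mid Z_j)&\leq g(A_U\mid Z_j)+\sum_{n\notin U+j}g(A_n\mid A_U,Z_j)\\
&\overset{(b)}{\leq}f(A_U\mid A_j)+\sum_{n\notin U+j}f(A_n\mid A_U,A_j).
\end{align*}
Here $(a)$ follows from correctness. In $(b)$, we first replace $g$ by $f$, and then use that $Z_j$ determines $A_j$. Averaging over $(j,U)$ and applying~\eqref{han} gives
\begin{align*}
1-\mu-\epsilon&\leq(N-T)f_{T+1}-(N-T-1)f_T-f_1\\
&\leq(N-T)\Big(\frac DL-1-\frac TN\Big)+\frac{T-1}N+O(\epsilon).
\end{align*}
Letting $\epsilon\downarrow0$ proves~\eqref{twolower}.

\subsection{Achievable Scheme}
For $t=1$, the user downloads both messages. Let $t\geq2$, and use $M=t+T-1$ databases. Let $q\equiv1\pmod M$ be a large prime. The constants in $O(\cdot)$ below depend only on $M$.

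Each message has $M$ symbols, indexed modulo $M$. DB$_n$ stores all symbols except those with index in $I_n=\{n+1,\ldots,n+T-1\}$, so each symbol has $t$ copies. Let $E_n\subseteq\F^M$ be the space of vectors that vanish on $I_n$. For each message, DB$_n$ will receive a vector $v_n\in E_n$. We define two distributions of $(v_1,\ldots,v_M)$:
\begin{itemize}
\item Under $\alpha$, the $v_n$ are independent and uniform in $E_n$.
\item Under $\beta$, a $T$-dimensional subspace $Y\subseteq\F^M$ is drawn uniformly, and then the $v_n$ are independent and uniform in $Y\cap E_n$.
\end{itemize}
As in the two-message schemes for MDS-coded storage~\cite{SJ3,STXZ}, the aim is that vectors of full rank and of low rank look alike to any $T$ databases. A subscript $U$ on a measure denotes its marginal on the coordinates in $U$.

\begin{lemma}\label{generic}
For $|U|\leq T$, we have $\|\alpha_U-\beta_U\|_1=O(1/q)$. With probability $1-O(1/q)$, the vectors $v_1,\ldots,v_M$ are linearly independent under $\alpha$, and $v_1,\ldots,v_T$ span $Y$ under $\beta$.
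\end{lemma}

\begin{proof}
We use the Schwartz--Zippel bound: a nonzero polynomial of degree $d$ vanishes at a uniform point with probability at most $d/q$. The $n$th unit vector lies in $E_n$. So $\det(v_1,\ldots,v_M)$ is a nonzero polynomial on $\prod_nE_n$, which proves the assertion of independence under $\alpha$.

Now fix $U$ with $|U|=T$. Call a tuple $(v_n)_{n\in U}$ \emph{regular} if it is linearly independent and its span meets each $E_n$, $n\in U$, in a line. All regular tuples have the same probability under $\alpha$. The same is true under $\beta$, since a regular tuple determines $Y$ and then has conditional probability $q^{-T}$. Both remaining assertions follow once we show that regularity has probability $1-O(1/q)$ under each distribution.

We first exhibit one regular tuple. Let $\zeta\in\F$ have order $M$. Let $Y_0$ be the Reed--Solomon code of polynomials of degree less than $T$, evaluated at $\zeta^1,\ldots,\zeta^M$. The line $Y_0\cap E_n$ is spanned by the evaluations of $p(\zeta^{-n}z)$, where $p(z)=\prod_{i=1}^{T-1}(z-\zeta^i)$. All $T$ coefficients of $p$ are nonzero: by the Vandermonde determinant, a nonzero polynomial of degree less than $M$ with at most $T-1$ terms cannot vanish at $\zeta,\ldots,\zeta^{T-1}$. A second Vandermonde determinant now shows that any $T$ of the polynomials $p(\zeta^{-n}z)$ are independent.

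Regularity says that the $T\times M$ matrix with rows $(v_n)_{n\in U}$ has rank $T$, and has rank $T-1$ on each column set $I_n$, $n\in U$. It is implied by the nonvanishing of a product of minors, which we choose to be nonzero at the example. This settles the case of $\alpha$.

For $\beta$, generate $Y$ as the row space of a uniform $T\times M$ matrix $G$, conditioned on having rank $T$. This event has probability $1-O(1/q)$. Let $w_n(G)\in Y\cap E_n$ be the combination of the rows of $G$ whose coefficients are the signed maximal minors of its $T\times(T-1)$ submatrix on $I_n$. The entries of $w_n(G)$ are polynomials in $G$. If $w_n(G)\neq0$, that submatrix has rank $T-1$, so $w_n(G)$ spans $Y\cap E_n$. The vectors $w_n(G)$, $n\in U$, are independent when $G$ generates $Y_0$. Hence they are independent with probability $1-O(1/q)$. In that event, $(v_n)_{n\in U}$ is regular unless one of its vectors is zero, which has probability at most $T/q$.
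\end{proof}

Perfect privacy requires equal marginals. We obtain them by a small correction, in the spirit of~\cite{AGM}.

\begin{lemma}\label{correction}
There are distributions $\alpha'$ and $\beta'$ on $\prod_nE_n$, within $O(1/q)$ of $\alpha$ and $\beta$ in $\ell_1$ distance, such that $\alpha'_U=\beta'_U$ whenever $|U|\leq T$.
\end{lemma}

\begin{proof}
Let $\sigma=\alpha-\beta$, and define the signed measure
\[
\tau=\sum_{|X|\leq T}\ \sum_{X'\subseteq X}(-1)^{|X\setminus X'|}\ \sigma_{X'}\otimes\alpha_{[1:M]\setminus X'}.
\]
By Lemma~\ref{generic}, $\|\tau\|_1=O(1/q)$. Fix $U$ with $|U|\leq T$. If $X$ contains some $n\notin U$, its inner sum has zero marginal on $U$, because the terms of $X'$ and $X'+n$ cancel. By M\"obius inversion, the marginals of the terms with $X\subseteq U$ sum to $\sigma_U$. Thus $\tau_U=\sigma_U$.

In particular, $\tau$ has total mass zero, so its positive and negative parts $\tau^+$ and $\tau^-$ have the same mass $\kappa=O(1/q)$. Take $\alpha'=(\alpha+\tau^-)/(1+\kappa)$ and $\beta'=(\beta+\tau^+)/(1+\kappa)$. Their difference is $(\sigma-\tau)/(1+\kappa)$, which has zero marginal on $U$.
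\end{proof}

The user draws the vectors for the desired message from $\alpha'$, and independently those for the other message from $\beta'$. By Lemma~\ref{correction}, this is $T$-private. Each database computes the inner product of each message with the corresponding vector. The first $T$ databases return both values, and the others return their sum.

By Lemma~\ref{generic}, with probability $1-O(1/q)$ the first $T$ undesired values determine all the undesired values, and the $M$ desired values determine the desired message. So $\epsilon=O(1/q)$, and the cost is $(M+T)/M$. Claim~\ref{sharing} with $q\to\infty$ proves~\eqref{twoupper}.

The threshold $s=N-T+1$ follows by comparing~\eqref{twolower} and~\eqref{twoupper}. For $T=N-1$, the two bounds agree at $s=1$ and $s=2$. Memory sharing matches~\eqref{twolower} between these points, and the scheme for $s=2$ matches it beyond them. This completes the proof of Theorem~\ref{thm4}.

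\section{Conclusions}
We determined the asymptotic capacity of single-round PIR from uncoded storage constrained databases of which any $T$ may collude. For $\mu N\geq T+1$, the limiting download cost is the lower convex hull of the pairs $(\frac tN,\frac t{t-T})$, $t\in[T+1:N]$, and for smaller storage the asymptotic capacity is zero. The converse shows that the costs of overlapping storage groups add up in the limit, uniformly in the number of databases. For finite $K$ and $T\geq2$, separate retrieval can be improved upon. We found the order of the improvement for fixed $N$ and $T+1\leq\mu N<N$, and the exact storage needed to match full replication for two messages. Three questions remain open here: a) the exact trade-off for finite $K$, including the gap between~\eqref{twolower} and~\eqref{twoupper}; b) the asymptotic capacity of a fixed placement that splits different messages differently; and c) whether Theorem~\ref{thm2} holds for multi-round schemes.

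\end{document}
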